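\documentclass[12pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hA}{\widehat{A}}

\title{A Short Proof of the Limit Theorem for\\ Groupwise Predictor Envelope Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Groupwise predictor envelope models link several multivariate linear regressions through one subspace of the predictor space. Osumi, Okazaki and Kawano showed that the resulting coefficient estimator is asymptotically normal and computed its asymptotic variance, using Shapiro's theory of overparameterized models. We give a short proof from the central limit theorem and Taylor's formula. In coordinates centered at the true subspace, the Kronecker product matrix in their formula is read off as the quadratic term of the objective function. It is also the asymptotic covariance of the linear term, which shows that it is invertible. The proof uses no Fisher information, structural Jacobian or commutation matrices. It covers the original normal model and, more generally, independent components with finite second moments. The efficiency comparison with separate fitting follows in a few lines.
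\end{abstract}

\section{Introduction}

An envelope is a subspace that separates the variation relevant to a regression from variation that only adds noise. \citet{CLC} developed envelopes for the responses, and \citet{CHS} developed them for the predictors. When the sample consists of several groups, a single envelope can be shared by all of them. This was done for the responses by \citet{PSZ} and for the predictors by \citet{OOK}.

The main result of \citet{OOK}, their Theorem~1, gives the limiting normal distribution of each estimated coefficient matrix. As in the one-group treatment of \citet{CHS}, the proof rests on Proposition~4.1 of \citet{Shapiro}. It differentiates the model with respect to a redundant set of parameters, factors the resulting Jacobian, and brings an information matrix to block diagonal form. It then checks four conditions on the discrepancy function, one of which requires a restriction to a compact set, and invokes a constant-rank assumption.

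This paper proves the same theorem by working only with the function of the subspace that the estimator minimizes. Several ingredients come from earlier work. The unconstrained coordinates are those of \citet{CFS}, which \citet{OOK} use for computation; for the matching basis of the orthogonal complement see, for example, \citet{KLP}. Their use in asymptotic analysis goes back to the work on sparse envelopes of \citet{SZCY} and \citet{ZS}. Our consistency step adapts the one-group argument of \citet{CZ}, and linearizing a first-order condition is the classical method for extremum estimators. That independence and second moments can replace normality is known in factor analysis from \citet{AA}. No result of these papers is assumed in the proofs.

The simplification has three sources. First, we center the coordinates at the true subspace, where the population matrices are block diagonal, so that the Hessian is visible without any matrix differentiation. Second, only three mutually uncorrelated sample cross-covariances enter to first order. The limit laws of the covariance parameters are therefore never needed. Third, the Hessian is a sum of squares, and minimality of the envelope makes it positive definite. This removes the need for a theory of singular information matrices.

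Section~\ref{sec:prelim} recalls the model and the estimator. Section~\ref{sec:approach} introduces the local objective function and states the results, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

Our notation is as follows. We write $|B|$, $B^\dagger$ and $\spn(B)$ for the determinant, Moore--Penrose inverse and column space of a matrix $B$, and $\succeq$ for the positive semidefinite order. The operator $\vc$ stacks columns, so that $\vc(BAC)=(C^\top\otimes B)\vc(A)$. Group $\ell=1,\dots,L$ contains $n_\ell=f_\ell n$ of the $n$ observations. For random vectors $a$ and $b$, let $S^{(\ell)}_{ab}$ be their centered sample cross-covariance in group $\ell$, with divisor $n_\ell$. Put $S_{ab|Y}=S_{ab}-S_{aY}S_{YY}^{-1}S_{Yb}$, $S_a=S_{aa}$ and $S_{a|Y}=S_{aa|Y}$. Replacing $S$ by $\Sigma$ gives the population versions. A bar denotes an average over groups, as in $\bar S_X=\sum_\ell f_\ell S_X^{(\ell)}$. We drop the superscript $(\ell)$ when working within one group.

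\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:review} defines the envelope, and Section~\ref{sec:model} gives the model, the estimator and the assumptions.

\subsection{Review of Envelopes}\label{sec:review}

Let $(G,G_0)$ be an orthogonal $p\times p$ matrix. The subspace $\spn(G)$ \emph{reduces} a symmetric matrix $S$ if $G_0^\top SG=0$, that is, if it is invariant under $S$. Suppose that group $\ell$ has coefficient matrix $\beta_\ell\in\mathbb R^{r\times p}$ and predictor covariance matrix $\Sigma_X^{(\ell)}$.

\begin{definition}
The groupwise predictor envelope is the smallest subspace that reduces every $\Sigma_X^{(\ell)}$ and contains the columns of every $\beta_\ell^\top$. Any subspace with these two properties is called admissible if it also contains the columns of every difference $\Sigma_X^{(\ell)}-\Sigma_X^{(k)}$.
\end{definition}

These properties are preserved by intersection, so the envelope and the smallest admissible subspace both exist. The condition on differences says that the predictor covariance matrices agree on the orthogonal complement.

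\subsection{Groupwise Predictor Envelope Model}\label{sec:model}

The observations are independent, and those in group $\ell$ are copies of $(X,Y)$, where
\begin{equation}\label{eq:model}
Y=\mu_\ell+\beta_\ell(X-\mu_{X,\ell})+\varepsilon,\qquad
\beta_\ell=\eta_\ell^\top\Phi^\top,\qquad
\Sigma_X^{(\ell)}=\Phi\Delta_\ell\Phi^\top+\Phi_0\Delta_0\Phi_0^\top .
\end{equation}
Here $(\Phi,\Phi_0)$ is orthogonal, $\Phi\in\mathbb R^{p\times q}$, $\eta_\ell\in\mathbb R^{q\times r}$, and $\mu_{X,\ell}$ is the mean of $X$. The error $\varepsilon$ has mean zero and covariance $\Sigma_\ell$, and $\Delta_\ell$, $\Delta_0$, $\Sigma_\ell$ are positive definite. Thus $\cE=\spn(\Phi)$ is admissible. Put
\[
U=\Phi^\top(X-\mu_{X,\ell}),\qquad W=\Phi_0^\top(X-\mu_{X,\ell}),
\]
so that $Y=\mu_\ell+\eta_\ell^\top U+\varepsilon$. We make two assumptions.
\begin{itemize}
\item[(A1)] In each group, $U$, $W$ and $\varepsilon$ are mutually independent.
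\item[(A2)] $\cE$ is the smallest admissible subspace, and its dimension $q$ is known.
\end{itemize}
Both hold in the setting of \citet{OOK}. There $X$ and $\varepsilon$ are independent and normal, which gives (A1). Also, $\cE$ is the envelope, which lies in every admissible subspace, and its dimension is known; this gives (A2).

Let $\widehat\Phi$ be any measurable minimizer of
\begin{equation}\label{eq:objective}
\sum_{\ell=1}^L f_\ell\log|G^\top S^{(\ell)}_{X|Y}G|+\log|G^\top\bar S_X^{-1}G|
\end{equation}
over $G\in\mathbb R^{p\times q}$ with $G^\top G=I_q$. The estimator of \citet{OOK} is
\begin{equation}\label{eq:estimator}
\widehat\beta_\ell=S^{(\ell)}_{YX}\widehat\Phi\,
(\widehat\Phi^\top S^{(\ell)}_X\widehat\Phi)^{-1}\widehat\Phi^\top .
\end{equation}
Almost surely the sample covariance matrices of $(X,Y)$ converge to positive definite limits, so these definitions make sense for all large $n$.

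\section{Proposed Approach}\label{sec:approach}

Section~\ref{sec:local} rewrites the objective function near the true subspace. Section~\ref{sec:theory} states the results that follow from this form.

\subsection{Local formulation}\label{sec:local}

For $A\in\mathbb R^{q\times(p-q)}$, define
\[
C_A=\Phi+\Phi_0A^\top,\qquad D_A=\Phi_0-\Phi A .
\]
Since $C_A^\top D_A=0$, these matrices span orthogonal complements. The map $A\mapsto\spn(C_A)$ is the usual chart of the Grassmann manifold around $\cE$, with $A=0$ corresponding to $\cE$. Appendix~\ref{app:local} shows that, up to an additive constant, \eqref{eq:objective} becomes
\begin{equation}\label{eq:local}
F_n(A)=\sum_{\ell=1}^L f_\ell\log|C_A^\top S^{(\ell)}_{X|Y}C_A|
+\log|D_A^\top\bar S_XD_A|-2\log|I_q+AA^\top| .
\end{equation}

\subsection{Theoretical properties}\label{sec:theory}

Define $M=\sum_{\ell=1}^LM_\ell$, where
\begin{equation}\label{eq:M}
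M_\ell=f_\ell\left\{
\Delta_0\otimes(\Delta_\ell^{-1}+\eta_\ell\Sigma_\ell^{-1}\eta_\ell^\top)
+\Delta_0^{-1}\otimes\Delta_\ell-2I_{p-q}\otimes I_q\right\}.
\end{equation}
The three terms in \eqref{eq:M} come from the three terms in \eqref{eq:local}, in the same order. The following result contains Theorem~1 of \citet{OOK}.

\begin{theorem}[Asymptotic distribution of the groupwise estimator]\label{thm:main}
Assume \eqref{eq:model}, (A1) and (A2), with $L\ge1$ and the proportions $f_\ell>0$ fixed. Then $M$ is positive definite, so that $M^\dagger=M^{-1}$, and for every $\ell$,
\[
\sqrt n\,\vc(\widehat\beta_\ell-\beta_\ell)\xrightarrow{d}N(0,V_{\ell,\mathrm{genv}}),
\]
where
\begin{equation}\label{eq:V}
V_{\ell,\mathrm{genv}}
=f_\ell^{-1}\,\Phi\Delta_\ell^{-1}\Phi^\top\otimes\Sigma_\ell
+(\Phi_0\otimes\eta_\ell^\top)M^\dagger(\Phi_0^\top\otimes\eta_\ell).
\end{equation}
\end{theorem}

The minimality in (A2) cannot be omitted. If $p=2$, $\beta_\ell=0$ and $\Sigma_X^{(\ell)}=I_2$ for all $\ell$, then every unit vector $\Phi$ satisfies \eqref{eq:model}. The matrix \eqref{eq:V} depends on this choice, while the distribution of the data does not.

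Let $V_{\ell,\mathrm{sep}}$ denote \eqref{eq:V} with $M_\ell^\dagger$ in place of $M^\dagger$.

\begin{corollary}[Comparison with separate fitting]\label{cor:eff}
Under the assumptions of Theorem~\ref{thm:main}, the following hold for every $\ell$.
\begin{itemize}
\item[(a)] $V_{\ell,\mathrm{sep}}\succeq V_{\ell,\mathrm{genv}}$.
\item[(b)] If $\cE$ is also the envelope of group $\ell$ alone, then the estimator $\widehat\beta_{\ell,\mathrm{sep}}$ computed from that group alone satisfies $\sqrt n\,\vc(\widehat\beta_{\ell,\mathrm{sep}}-\beta_\ell)\xrightarrow{d}N(0,V_{\ell,\mathrm{sep}})$.
\end{itemize}
\end{corollary}

Part (a) is Corollary~1 of \citet{OOK}. Part (b) is their Theorem~2, with the requirement that $q$ be the correct dimension for the separate fit made explicit. Some such requirement is needed. In the example above, take $L=2$ and $r=1$, and change $\beta_2$ to $\Phi^\top$. Then (A2) holds and $V_{1,\mathrm{sep}}$ depends on $\Phi$, but the distribution of the first group does not.

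\section{Conclusion}\label{sec:conclusion}

We obtained the limit law of the groupwise predictor envelope estimator from one Taylor expansion of its objective function. The two terms of the variance formula correspond to the two terms of the expansion \eqref{eq:expansion} below: the least squares error when the envelope is known, and the error in the estimated envelope. The argument also proves consistency of the global minimizer and invertibility of $M$, and it does not use normality. Like the original theorem, it treats the envelope dimension as known.

\clearpage
\appendix
\section*{Appendix}

\section{Derivation of the local objective function}\label{app:local}

On positive definite matrices, $\log|S|$ is strictly concave and strictly increasing in the order $\succeq$, and
\begin{equation}\label{eq:logdet}
\log|S+H|=\log|S|+\tr(S^{-1}H)+O(\|H\|^2).
\end{equation}
For positive definite $S$ and orthogonal $(G,G_0)$, the Schur complement formula gives
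\begin{equation}\label{eq:schur}
|G_0^\top SG_0|=|S|\,|G^\top S^{-1}G|,\qquad
|G^\top SG|\,|G_0^\top SG_0|\ge|S|.
\end{equation}
The second relation is Fischer's inequality, with equality exactly when $G_0^\top SG=0$. By the first, adding $\log|\bar S_X|$ to \eqref{eq:objective} gives
\begin{equation}\label{eq:J}
J_n(G)=\sum_\ell f_\ell\log|G^\top S^{(\ell)}_{X|Y}G|+\log|G_0^\top\bar S_XG_0| ,
\end{equation}
which depends only on $\spn(G)$. Substituting $G=C_A(I+AA^\top)^{-1/2}$ and $G_0=D_A(I+A^\top A)^{-1/2}$, and using $|I+A^\top A|=|I+AA^\top|$, yields \eqref{eq:local}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $q=0$, then $\widehat\beta_\ell=\beta_\ell=0$. If $q=p$, all terms involving $W$ or $A$ below are absent. Let $J$ and $F$ be the population versions of $J_n$ and $F_n$.

We first record two consequences of (A1). Put $\Gamma_\ell=\Sigma^{(\ell)}_{U|Y}$. As $W$ is uncorrelated with $(U,Y)$,
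\begin{equation}\label{eq:block}
\Sigma^{(\ell)}_{X|Y}=\Phi\Gamma_\ell\Phi^\top+\Phi_0\Delta_0\Phi_0^\top .
\end{equation}
The inverse covariance matrix of $(U,Y)$ has quadratic form
$u^\top\Delta_\ell^{-1}u+(y-\eta_\ell^\top u)^\top\Sigma_\ell^{-1}(y-\eta_\ell^\top u)$.
By block inversion, its first block row is $\Gamma_\ell^{-1}(I,\,-\Sigma_{UY}\Sigma_Y^{-1})$. Hence
\begin{equation}\label{eq:precision}
\Gamma_\ell^{-1}=\Delta_\ell^{-1}+\eta_\ell\Sigma_\ell^{-1}\eta_\ell^\top,\qquad
\Gamma_\ell^{-1}\Sigma_{UY}\Sigma_Y^{-1}=\eta_\ell\Sigma_\ell^{-1}.
\end{equation}

Next, the products $UW^\top$, $\varepsilon W^\top$ and $\varepsilon U^\top$ have mean zero and finite variance. They are mutually uncorrelated, since each cross moment contains an independent centered factor exactly once. Sample centering changes their averages by $O_p(n^{-1})$. By the central limit theorem, the $3L$ vectors
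\begin{equation}\label{eq:clt}
\sqrt{n_\ell}\,\vc S^{(\ell)}_{UW},\qquad
\sqrt{n_\ell}\,\vc S^{(\ell)}_{\varepsilon W},\qquad
\sqrt{n_\ell}\,\vc S^{(\ell)}_{\varepsilon U}
\end{equation}
converge jointly to independent centered normal vectors, with respective covariances $\Delta_0\otimes\Delta_\ell$, $\Delta_0\otimes\Sigma_\ell$ and $\Delta_\ell\otimes\Sigma_\ell$.

\paragraph{Consistency.}
Concavity, monotonicity and Fischer's inequality give, in turn,
\begin{align*}
J(G)&\ge\sum_\ell f_\ell\bigl\{\log|G^\top\Sigma^{(\ell)}_{X|Y}G|+\log|G_0^\top\Sigma^{(\ell)}_{X}G_0|\bigr\}\\
&\ge\sum_\ell f_\ell\bigl\{\log|G^\top\Sigma^{(\ell)}_{X|Y}G|+\log|G_0^\top\Sigma^{(\ell)}_{X|Y}G_0|\bigr\}
\ge\sum_\ell f_\ell\log|\Sigma^{(\ell)}_{X|Y}| .
\end{align*}
By \eqref{eq:block}, $G=\Phi$ attains the bound. Any minimizer therefore gives three equalities, which say that
\[
G_0^\top\Sigma_X^{(\ell)}G_0\ \text{does not depend on }\ell,\qquad
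G_0^\top\Sigma^{(\ell)}_{XY}=0,\qquad
G_0^\top\Sigma^{(\ell)}_{X|Y}G=0 .
\]
By the last two, $\spn(G)$ reduces $\Sigma_X^{(\ell)}$ and contains the columns of $\beta_\ell^\top=(\Sigma_X^{(\ell)})^{-1}\Sigma_{XY}^{(\ell)}$. By the first, it is then admissible. Having dimension $q$, it equals $\cE$ by (A2).

Almost surely $J_n\to J$ uniformly on the compact Grassmann manifold, so every limit point of $\spn(\widehat\Phi)$ minimizes $J$ and equals $\cE$. Thus, for large $n$, $\spn(\widehat\Phi)=\spn(C_{\hA})$, where $\hA$ minimizes $F_n$ and $\hA\to0$.

\paragraph{The quadratic term.}
All derivatives are taken with respect to $\vc A$. By \eqref{eq:block}, \eqref{eq:logdet} and \eqref{eq:precision},
\begin{align*}
F(A)&=\sum_\ell f_\ell\log|\Gamma_\ell+A\Delta_0A^\top|
+\log|\Delta_0+A^\top\bar\Delta A|-2\log|I+AA^\top|\\
&=F(0)+\sum_\ell f_\ell\tr\bigl\{A^\top(\Gamma_\ell^{-1}A\Delta_0+\Delta_\ell A\Delta_0^{-1}-2A)\bigr\}+O(\|A\|^4)\\
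&=F(0)+(\vc A)^\top M\vc A+O(\|A\|^4).
\end{align*}
Hence $\nabla^2F(0)=2M$.

\paragraph{The linear term.}
Applying \eqref{eq:logdet} to \eqref{eq:local} gives
\[
\xi_n:=-\tfrac12\nabla F_n(0)
=\sum_\ell f_\ell\vc\bigl\{S^{(\ell)}_{UW}\bar S_W^{-1}-(S^{(\ell)}_{U|Y})^{-1}S^{(\ell)}_{UW|Y}\bigr\}.
\]
Here $S_{UW|Y}=S_{UW}-S_{UY}S_Y^{-1}(\eta_\ell^\top S_{UW}+S_{\varepsilon W})$. Since $S_{UW}$ and $S_{\varepsilon W}$ are $O_p(n^{-1/2})$, we may replace their coefficients by the limits of those coefficients. With $K_\ell=\Delta_0^{-1}\otimes I-I\otimes\Delta_\ell^{-1}$, \eqref{eq:precision} gives
\begin{equation}\label{eq:xi}
\xi_n=\sum_\ell f_\ell\bigl\{K_\ell\vc S^{(\ell)}_{UW}
+(I\otimes\eta_\ell\Sigma_\ell^{-1})\vc S^{(\ell)}_{\varepsilon W}\bigr\}+o_p(n^{-1/2}).
\end{equation}
By \eqref{eq:clt}, the contribution of group $\ell$ to the limiting covariance of $\sqrt n\,\xi_n$ is
\begin{equation}\label{eq:squares}
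f_\ell\bigl\{K_\ell(\Delta_0\otimes\Delta_\ell)K_\ell
+\Delta_0\otimes\eta_\ell\Sigma_\ell^{-1}\eta_\ell^\top\bigr\}=M_\ell ,
\end{equation}
because the first product expands to $\Delta_0^{-1}\otimes\Delta_\ell-2I+\Delta_0\otimes\Delta_\ell^{-1}$. Thus $\sqrt n\,\xi_n\xrightarrow{d}N(0,M)$.

\paragraph{Invertibility of $M$.}
Both terms in \eqref{eq:squares} are positive semidefinite. So $M_\ell\succeq0$, and
\begin{equation}\label{eq:kernel}
M_\ell\vc A=0\quad\Longrightarrow\quad
A^\top\Delta_\ell=\Delta_0A^\top\ \text{ and }\ A^\top\eta_\ell=0 .
\end{equation}
If $M\vc A=0$, these equations hold for every $\ell$. Then $\ker A^\top$ is invariant under every $\Delta_\ell$ and contains the columns of every $\eta_\ell$ and every $\Delta_\ell-\Delta_k$. Its image under $\Phi$ is therefore an admissible subspace of $\cE$. By (A2), $\ker A^\top=\mathbb R^q$, so $A=0$. Hence $M$ is positive definite.

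\paragraph{The limit distribution.}
The first-order condition at $\hA$ reads
\[
0=\nabla F_n(\hA)=-2\xi_n+\Bigl\{\int_0^1\nabla^2F_n(t\hA)\,dt\Bigr\}\vc\hA .
\]
The function \eqref{eq:local} is jointly smooth in $A$ and the sample covariance matrices, so the integral converges to $2M$. It follows that
\begin{equation}\label{eq:Ahat}
\vc\hA=M^{-1}\xi_n+o_p(n^{-1/2}),\qquad
\sqrt n\,\vc\hA\xrightarrow{d}N(0,M^{-1}).
\end{equation}

Formula \eqref{eq:estimator} is unchanged when $\widehat\Phi$ is replaced by any other basis of its span. Thus $\widehat\beta_\ell=\widehat b\,(\Phi^\top+\hA\Phi_0^\top)$, where $\widehat b$ is the least squares coefficient of $Y$ on $\widehat U=U+\hA W$ in group $\ell$. Since $Y=\mu_\ell+\eta_\ell^\top\widehat U+(\varepsilon-\eta_\ell^\top\hA W)$,
\[
\widehat b-\eta_\ell^\top
=\bigl(S_{\varepsilon U}+S_{\varepsilon W}\hA^\top-\eta_\ell^\top\hA S_{WU}-\eta_\ell^\top\hA S_W\hA^\top\bigr)S_{\widehat U}^{-1}.
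\]
The last three terms in parentheses are $O_p(n^{-1})$, and $S_{\widehat U}\to\Delta_\ell$. Therefore
\begin{equation}\label{eq:expansion}
\vc(\widehat\beta_\ell-\beta_\ell)
=(\Phi\Delta_\ell^{-1}\otimes I_r)\vc S^{(\ell)}_{\varepsilon U}
+(\Phi_0\otimes\eta_\ell^\top)\vc\hA+o_p(n^{-1/2}).
\end{equation}
The matrix $S^{(\ell)}_{\varepsilon U}$ does not occur in the leading term of \eqref{eq:xi}. By \eqref{eq:clt} and \eqref{eq:Ahat}, the two terms in \eqref{eq:expansion}, multiplied by $\sqrt n$, therefore converge jointly to independent centered normal vectors. Their covariances are the two terms of \eqref{eq:V}.
\hfill$\square$

\section{Proof of Corollary~\ref{cor:eff}}

Put $B=\Phi_0\otimes\eta_\ell^\top$. By \eqref{eq:squares}, $M\succeq M_\ell\succeq0$, so for $t>0$,
\[
B(M_\ell+tI)^{-1}B^\top\succeq B(M+tI)^{-1}B^\top .
\]
By \eqref{eq:kernel}, $B$ vanishes on $\ker M_\ell$. Diagonalizing $M_\ell$ then shows that the left side tends to $BM_\ell^\dagger B^\top$ as $t\downarrow0$. The right side tends to $BM^{-1}B^\top$, which proves (a). For (b), apply Theorem~\ref{thm:main} with $L=1$ to group $\ell$, and multiply the limiting covariance by $n/n_\ell=f_\ell^{-1}$.
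\hfill$\square$

\end{document}
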